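# Data-Algorithm Compatibility Beyond Linear Models: Wide Deep Networks Compete with Every Small Teacher

Claude

*Autonomous unpublished manuscript*

## Abstract

Can gradient training of a heavily overparameterized deep network have a sample complexity governed by the smallest network that explains the data? We prove that it can, for every distribution, without confining the hidden weights and without assuming that training converges. Our networks have a trainable gain on each channel before the readout, and all layers use mean-field step sizes.

For a fully connected tanh network of any fixed depth with i.i.d. Cauchy weights, plain SGD competes with every threshold formula of size $s$ at rate $\tilde O(s/\sqrt n)$. Weight decay on the head improves this to the optimal rate $\tilde O(\sqrt{s/n})$. For sums of Gaussian-initialized deep ReLU branches, we prove analogous bounds for full-batch gradient descent, independent of the number of branches.

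Two consequences follow. Every distribution is compatible with the unregularized algorithms, in the sense of Xu, Teng, Yuan and Yao. With weight decay on the head, gradient descent attains the minimax classification rate for compositional models up to logarithms. The price is a width exponential in the size of the teacher.

## 1 Introduction

Deep networks generalize with far more parameters than samples. An explanation must involve both the data and the training algorithm, because the same architecture can also fit noise. Xu et al. (2023) formalized this interaction as *data-algorithm compatibility*: the excess risk should vanish somewhere along the training trajectory. They gave a sufficient condition for gradient descent (GD) in overparameterized linear regression, as a first step towards neural networks.

The linear theory has since become much sharper (Wu et al., 2025; Kim et al., 2026). For deep networks a basic gap remains. Statistical theory shows that small deep networks adapt to compositional structure, but it assumes access to an empirical risk minimizer. Distribution-free analyses of noiseless gradient training typically keep the hidden weights near their initial values or assume that the dynamics converge. This leads to the question:

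> *Can gradient training of all layers of a very wide deep network learn, on every distribution, from about as few samples as a small network would need?*

We give a positive answer for two architectures. A wide random network contains rare subnetworks that compute a given teacher with saturated units. Saturation protects them from the gradient, however much the other neurons move. The product of a channel gain and a readout weight then evolves by multiplicative weights. A subnetwork of frequency $e^{-S}$ therefore costs only $S$ in the risk bound.

Our contributions are as follows.

- We prove an oracle inequality for SGD on fully connected networks of any depth. It depends on the teacher's size and only doubly logarithmically on the width (Theorem 4.1).
- We prove a width-independent counterpart for early-stopped full-batch GD on Gaussian-initialized ReLU branches (Theorem 4.2).
- We deduce compatibility for every distribution, the minimax rate for compositional classification, and an exponential separation from linear regression on any fixed features.

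The proofs show that hidden-layer training cannot destroy these guarantees. They do not show that it improves them. Appendix B discusses this and the other limitations.

## 2 Related Works

**Training Near Initialization.** Ji et al. (2021) prove consistency of early-stopped shallow ReLU networks. Drews and Kohler (2022, 2023) prove universal consistency for parallel deep networks, using useful hidden weights that are already present at initialization. The closest statistical result we know is that of Kohler and Krzyżak (2023). They obtain dimension-free rates for compositional models from very many random branches, with projection steps that constrain the weights. We borrow the idea of finding a good branch at initialization, but use no projection and allow the other hidden weights to move arbitrarily far.

**Mean-Field Training.** Chizat and Bach (2018), Nguyen and Pham (2020) and Petit et al. (2026) prove global optimality under convergence assumptions. Chizat et al. (2026) give local rates for shallow ReLU networks. Other guarantees use slowly moving hidden weights (Chizat, 2022) or injected noise (Tsipory et al., 2026). Some condition on the network is needed, since ReLU training can fail at large width (Holzmüller and Steinwart, 2022; Boursier and Flammarion, 2025).

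**Small Teachers and Lottery Tickets.** Schmidt-Hieber (2020) and Kohler and Langer (2021) derive compositional rates for empirical risk minimizers. Buzaglo et al. (2024) show that randomly sampled interpolating networks generalize according to the size of a narrow teacher. Following Frankle and Carbin (2019), Edelman et al. (2023) show that lucky neurons let width reduce the sample complexity of sparse parities. Abbe and Sandon (2020) make SGD emulate general learning algorithms through a hand-built network and initialization. Our hidden weights are i.i.d.

**Multiplicative Updates and Early Stopping.** The link between product parametrizations and multiplicative weights is known (Amid and Warmuth, 2020). Our regret calculation follows that work and Cesa-Bianchi et al. (2007). Vaškevičius et al. (2020) analyze early stopping through mirror-descent potentials for fixed features.

## 3 Preliminaries

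### 3.1 Notations

**Data Distribution.** We observe $n\ge2$ independent samples $(x_i,y_i)$ from an arbitrary distribution $\mathcal D$ with $x\in[-1,1]^d$.

**Loss and Excess Risk.** The loss $\ell(\cdot,y)$ is convex, nonnegative and 1-Lipschitz, with $\ell(0,y)\le1$. Examples are the hinge and logistic losses, and the absolute and Huber losses when $|y|\le1$. Put
$$\mathcal L(f)=\mathbb E\,\ell(f(x),y),\qquad R(f)=\mathcal L(f)-\inf_{f'}\mathcal L(f'),$$
where the infimum is over all measurable functions.

Throughout, $C$ is a sufficiently large absolute constant, $\lesssim$ hides absolute constants, and $\operatorname{sign}(0)=1$.

### 3.2 Definitions of Compatibility

**Definition 3.1** (Xu et al., 2023). A distribution is *compatible* with an algorithm with iterates $f_t$ if there are nonempty sets $T_n\subset\mathbb N$ such that $\sup_{t\in T_n}R(f_t)\to0$ in probability. The distribution may depend on $n$.

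We bound the expected excess risk at a uniformly random stopping time,
$$\bar R_T=\frac1T\sum_{t<T}\mathbb E R(f_t).$$
The expectation covers both the sample and the initialization. By convexity, $\bar R_T$ also bounds the expected excess risk of the averaged predictor.

All but a fraction $\sqrt{\bar R_T}$ of the times $t<T$ satisfy $\mathbb ER(f_t)\le\sqrt{\bar R_T}$. Hence $\bar R_T\to0$ implies compatibility, with $T_n$ consisting of any one such time.

## 4 Analysis of Overparameterized Deep Networks with Gradient Descent

### 4.1 Preliminaries for Deep Networks

**Head.** The network has $m\ge3$ channels and output
$$f(x)=\frac1m\sum_{j=1}^m a_j\gamma_j\,\phi_j(x).$$
Here $\gamma_j$ is a channel gain, as in a final normalization layer, and $a_j$ is a readout weight. We initialize $\gamma_j=1$ and $a_j=0$. The features $\phi_j\in[-1,1]$ come from one of two bodies.

**Fully Connected Body.** Let $z^0=x$, $m_0=d$ and $m_l=m$ for $l\ge1$. Set
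$$h^l_i=b^l_i+\frac1{m_{l-1}}\sum_jW^l_{ij}z^{l-1}_j,\qquad z_i^l=\tanh h_i^l,\qquad \phi_j=z_j^L .$$
All weights and biases are initially i.i.d. standard Cauchy. Averages of Cauchy variables do not concentrate, so neurons remain diverse under this scaling (cf. Neal, 1996).

**Branched Body.** Each feature is $\phi_j=\tanh N_{\theta_j}$, where
$$N_\theta(x)=V_L\,\sigma\big(V_{L-1}\cdots\sigma(V_1(x,1))\big)$$
is a ReLU network of width $k\ge d+2$. All entries are initially i.i.d. $\mathcal N(0,2/k)$.

**Algorithm.** We take at most $n$ backpropagation steps on all parameters, with a fixed measurable choice of subgradients. *SGD* uses sample $t+1$ at step $t$. *GD* uses the average loss on the whole sample.

We use the mean-field step sizes: $\eta m m_{l-1}$ for $W^l$ and $\eta m$ for every other parameter. These cancel the width factors in the gradients, so they do not force the hidden weights to stay near initialization.

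Optionally, we multiply $a_j$ and $\gamma_j$ by $e^{-\lambda/2}$ after each step. The choice $\lambda=0$ is unregularized training. We always assume
$$0<\eta\le\tfrac12,\qquad 0\le\lambda\le1,\qquad(\eta^2-\lambda)n\le\tfrac12.\tag{1}$$

**Teachers.** Fix a resolution $\tau\in(0,1]$. A teacher is a function $F$ with values $\pm1$, together with an *uncertain set* $U_F$.

- For the fully connected body, a teacher is a *threshold formula* of depth $L$ and size at most $s$. This is a tree whose leaves all lie at depth $L$ and output input coordinates, distinct among siblings. Each internal node $v$, called a gate, outputs
$$F_v=\operatorname{sign}(u_v),\qquad u_v=\omega_{v0}+\sum_{c\text{ child of }v}\omega_{vc}F_c,\qquad |\omega_{v0}|+\sum_c|\omega_{vc}|\le1 .$$
The size is the number of gates plus edges, and $U_F=\{x:\min_v|u_v(x)|<\tau\}$.
- For the branched body, a teacher is $F=\operatorname{sign}N$. Here $N$ is a ReLU network with at most $L_0$ affine maps, hidden widths at most $k-1$, and parameters bounded by $A\ge1$. We set $U_F=\{x:|N(x)|<\tau\}$.

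A *$(B,\varepsilon)$-mixture*, with $B\ge1$, is a finite sum $g=\sum_\iota c_\iota F_\iota$ of teachers such that $\sum_\iota|c_\iota|\le B$ and $\Pr(x\in U_{F_\iota})\le\varepsilon$ for every $\iota$.

### 4.2 Main Theorems for Overparameterized Deep Networks

**Theorem 4.1 (Fully connected networks).** Train the fully connected network by SGD. Put
$$S=Cs\log\frac{2^L\,nds\log m}{\tau}$$
and suppose $m\ge e^{2S}$. The following hold for every distribution and every $(B,\varepsilon)$-mixture $g$.

(a) If $\lambda=0$ and $\eta=1/(2\sqrt n)$, then for $1\le T\le n$,
$$\bar R_T\le 2R(g)+4B\varepsilon+O\!\left(\frac{BS}{\eta T}\right).$$
At $T=n$, the last term is $O(BS/\sqrt n)$.

(b) If $\eta=\sqrt{S/n}\le\frac12$ and $\lambda=\eta^2$, then
$$\bar R_n\le2R(g)+4B\varepsilon+O\big(B\sqrt{S/n}\big).$$

The algorithm in (a) does not depend on $s$, $\tau$ or $B$. One run therefore competes with all teachers that the width can accommodate. These include decision trees, DNF formulas and intersections of halfspaces. A layered threshold circuit of fan-in $q\ge2$ unfolds into a formula of size $O(q^L)$. Thus constant-depth threshold circuits on Boolean inputs, with polynomial size and polynomially bounded integer weights, are learned from polynomially many samples.

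For the hinge loss and fixed $L$ and $B$, the rate in (b) is optimal up to logarithms. Halfspaces in dimension $s-2L$ are teachers, and they shatter the standard basis with $\tau=1/s$. The usual $\Omega(\sqrt{s/n})$ lower bound then applies for $4L\le s\le n$ (Devroye and Lugosi, 1995).

The next theorem treats full-batch training, where every step reuses the same data.

**Theorem 4.2 (Gaussian ReLU branches).** Train the branched network by GD. Put
$$S=Ck^2L^2,\qquad \Delta=CkL^{3/2}/\sqrt n,$$
and suppose $L\ge C\big(L_0\log(kA)+\log(n/\tau)\big)$ and $m\ge e^{2S}$. The following hold for every distribution and every $(B,\varepsilon)$-mixture $g$.

(a) If $\lambda=0$ and $\eta=1/(2\sqrt n)$, then for every $T\ge1$ with $\eta T\le1/(8\Delta)$,
$$\bar R_T\le2R(g)+4B\varepsilon+O\!\left(\frac{BS}{\eta T}\right).$$

(b) If $\eta=\Delta\le\frac12$ and $\lambda=3\eta^2$, then
$$\bar R_n\le2R(g)+4B\varepsilon+O(B\Delta).$$

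**Corollary 4.1 (Universal compatibility).** Every fixed distribution is compatible with each of the following unregularized algorithms.

1. SGD as in Theorem 4.1(a), with any fixed depth, $m\ge n^{C'}$ and $\log\log m=o(\sqrt n)$. Here $C'$ depends only on $d$ and $L$, and $\bar R_n\to0$.
2. GD as in Theorem 4.2(a), with $L\ge2C\log(kn)$, $k^3L^{7/2}=o(\sqrt n)$ and $m\ge e^{2S}$. Here $\bar R_T\to0$ whenever $\eta T/S\to\infty$ and $\eta T\le1/(8\Delta)$.

**Corollary 4.2 (Compositional classification).** Let $y\in\{\pm1\}$ and use the hinge loss. Suppose $\mathbb E[y\mid x]$ can be computed from the coordinates of $x$ in $Q$ steps. Each step applies, to $r$ values already available, a function $\mathbb R^r\to[-1,1]$ whose $\beta$-Hölder norm is at most $K_0$, where $\beta\ge1$.

For suitable $k\asymp n^{r/(4\beta+2r)}$ and $L\asymp\log^2n$, and any $m\ge e^{2S}$, run GD as in Theorem 4.2(b). At a uniformly random time $t<n$, the expected excess misclassification error of $\operatorname{sign}f_t$ is
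$$O\big(n^{-\beta/(2\beta+r)}\log^3n\big).$$
The constants depend only on $d,Q,r,\beta,K_0$.

For $r\le d$, this exponent is minimax optimal already when $Q=1$ (Audibert and Tsybakov, 2007, with margin exponent zero). The algorithm is not told the composition graph or the relevant coordinates.

**Comparison with Linear Regression.** Some distributions are compatible with these networks but not with linear models.

**Example 4.1.** Let $x$ be uniform on $\{\pm1\}^d$ and $y=\prod_{i\in I}x_i$ for an unknown set $I$. Take $n=d^5$.

The label is a constant plus a signed sum of $|I|$ threshold functions of $\sum_{i\in I}x_i$. For fixed $L\ge2$, it is therefore a teacher with $s=O(d^2)$, $\tau=1/(2d)$ and $\varepsilon=0$. With the hinge loss and $m=\lceil e^{d^3}\rceil$, Theorem 4.1(a) gives $\bar R_n=O(d^{-1/2}\log d)$ for every $I$. The mean squared error of $\operatorname{sign}f_t$ has the same bound.

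Now fix any feature map. Linear regression by GD from zero stays in a function space of dimension at most $n$ determined by the inputs. The $2^d$ parities are orthonormal, so their squared projections onto this space sum to at most $n$ (a standard argument; see Kamath et al., 2020). For some $I$, even the best iterate has expected squared error at least $1-n2^{-d}$.

## 5 Proof Sketch and Techniques

### 5.1 A Time Variant Bound

We isolate the one property of the body that the optimization argument needs. Write $\phi_{j,t}$ for feature $j$ at time $t$.

**Definition 5.1.** A teacher $F$ has *cost at most $S$* if the following holds for every sample. With probability at least $1-1/n$ over the initialization, at least $e^{-S}m$ channels $j$ satisfy
$$|\phi_{j,t}(x_i)-F(x_i)|\le1/n\qquad\text{for all }t\le n\text{ and all }x_i\notin U_F .$$

Let $\hat{\mathcal L}_t$ be the average loss on the batch used at step $t$, and put
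$$M_t=\frac1{2m}\sum_j(a_{j,t}^2+\gamma_{j,t}^2).$$

**Theorem 5.1 (Time variant bound).** Consider any body with features in $[-1,1]$, and assume (1). Let $g$ be a $(B,\varepsilon)$-mixture of teachers of cost at most $S$. Suppose that, for some $\Delta\ge0$ and all $t<n$,
$$\mathbb E\mathcal L(f_t)\le\mathbb E\hat{\mathcal L}_t(f_t)+\Delta(1+\mathbb EM_t).\tag{2}$$
Then for $1\le T\le n$ with $(\eta^2+2\eta\Delta-\lambda)T\le\frac12$,
$$\bar R_T\le2R(g)+4B\varepsilon+\frac{1+B(S+\log(120n))}{\eta T}+2\Delta+B\Big(2\eta+\frac\lambda\eta\Big).$$

The idea is as follows. If the loss stays above that of $g$, then the loss derivative stays correlated with one of its teachers. The channels computing that teacher grow exponentially, while convexity limits the growth of $M_t$. The remaining features may change arbitrarily, and the training loss need not decrease.

### 5.2 Cost and Generalization Gap

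**Lemma 5.1.** In the setting of Theorem 4.1, every teacher has cost at most $S$.

**Lemma 5.2.** In the setting of Theorem 4.2, every teacher has cost at most $S$.

**Lemma 5.3.** Condition (2) holds with $\Delta=0$ for SGD. For GD, it holds with the $\Delta$ of Theorem 4.2 in the setting of that theorem.

The difficulty in Lemma 5.1 is that a subnetwork is connected to all other neurons, which may send it very large gradients. Multiplying its weights by $\rho$ suppresses these gradients exponentially in $\rho$. Under Cauchy initialization, this makes the subnetwork rarer only by a factor $\rho^{O(s)}$. In Lemma 5.2, logarithmic depth produces the required scale from Gaussian weights of ordinary size.

## 6 Conclusion

Compatibility extends from linear regression to deep networks trained in all layers, with no condition on the input distribution beyond boundedness. For the networks studied here, the sample complexity is controlled by the logarithm of the frequency of a good saturated subnetwork at initialization. Whether a comparable result holds for fully connected networks with Gaussian weights remains open.

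# Supplementary Materials

## A Proofs for the Main Results

### A.1 Proof for the Time Variant Bound

For a function $g$, let $\langle\ell'_t,g\rangle$ be the average of $\ell'(f_t(x_i),y_i)\,g(x_i)$ over the batch at step $t$. Put
$$G_{j,t}=\langle\ell'_t,\phi_{j,t}\rangle\in[-1,1],\qquad q^\pm_{j,t}=(\gamma_{j,t}\pm a_{j,t})^2 .$$
The gradient step maps $(a_j,\gamma_j)$ to $(a_j-\eta\gamma_jG_j,\ \gamma_j-\eta a_jG_j)$. Hence
$$q^\pm_{j,t+1}=e^{-\lambda}(1\mp\eta G_{j,t})^2q^\pm_{j,t},\qquad q_{j,0}^\pm=1.\tag{3}$$
Also $4a_j\gamma_j=q_j^+-q_j^-$ and $4mM_t=\sum_j(q^+_{j,t}+q^-_{j,t})$.

**Bounding the total mass.** Summing (3) over channels and signs gives
$$(1+\lambda)M_{t+1}\le e^\lambda M_{t+1}\le(1+\eta^2)M_t-2\eta\langle\ell'_t,f_t\rangle .$$
Convexity gives $\hat{\mathcal L}_t(f_t)-\hat{\mathcal L}_t(g)\le\langle\ell'_t,f_t-g\rangle$. Sum over time and use $(1+\lambda)M_0\le1$. For every $g$,
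$$M_t+(\lambda-\eta^2)\sum_{t'<t}M_{t'}+2\eta\sum_{t'<t}\big[\hat{\mathcal L}_{t'}(f_{t'})-\hat{\mathcal L}_{t'}(g)\big]\le1-2\eta\sum_{t'<t}\langle\ell'_{t'},g\rangle.\tag{4}$$

Take $g=0$. Each bracket is at least $-1$, so (1) yields $M_t\le1+n+\frac12\max_{t'\le n}M_{t'}$. Therefore, for every sample and initialization,
$$\frac1m\sum_j|a_{j,t}\gamma_{j,t}|\le M_t\le4n\qquad(t\le n).\tag{5}$$
Note that (3)–(5) do not use any assumption on teachers.

**Bounding the correlation with a teacher.** Let $F$ be a teacher in the mixture. Let $\nu_t$ be the fraction of the batch at step $t$ that lies in $U_F$, so $\mathbb E\nu_t\le\varepsilon$.

On the event in Definition 5.1, each of the designated channels satisfies
$$|G_{j,t}-\langle\ell_t',F\rangle|\le1/n+2\nu_t .$$
Use (3), the inequality $\log(1+z)\ge z-z^2$ for $|z|\le\frac12$, and $2\eta t/n\le1$. These channels obey
$$\log q^\pm_{j,t}\ge\mp2\eta\sum_{t'<t}\langle\ell'_{t'},F\rangle-1-4\eta\sum_{t'<t}\nu_{t'}-(2\eta^2+\lambda)t .$$
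There are at least $e^{-S}m$ of them. By (5), for each sign one of them has $q^\pm_{j,t}\le16ne^S$.

Off the event, we use $|2\eta\sum_{t'<t}\langle\ell'_{t'},F\rangle|\le n$, which contributes at most 1 in expectation. Since $16e^2<120$,
$$\mathbb E\Big|2\eta\sum_{t'<t}\langle\ell'_{t'},F\rangle\Big|\le S+\log(120n)+(4\eta\varepsilon+2\eta^2+\lambda)t.\tag{6}$$

**Combining the bounds.** Take expectations in (4). Apply (6) to each teacher in $g$, and use (2) and $\mathbb E\hat{\mathcal L}_t(g)=\mathcal L(g)$. For $t\le T$,
$$\mathbb EM_t+2\eta\sum_{t'<t}\mathbb ER(f_{t'})\le\Lambda+(\eta^2+2\eta\Delta-\lambda)\sum_{t'<t}\mathbb EM_{t'}\le\Lambda+\tfrac12\max_{t'\le T}\mathbb EM_{t'},$$
where
$$\Lambda=1+B(S+\log(120n))+2\eta T\big(R(g)+\Delta+2B\varepsilon\big)+B(2\eta^2+\lambda)T .$$
Excess risks are nonnegative, so $\max_{t\le T}\mathbb EM_t\le2\Lambda$. Taking $t=T$ now gives $\eta T\bar R_T\le\Lambda$. This proves Theorem 5.1. ∎

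### A.2 Proof for the Fully Connected Body

Fix the sample and a teacher $F$. Define
$$\rho=e^{S/(4s)},\qquad \mu=\frac{\tau}{8n},\qquad H=\frac{\rho\mu}2,\qquad K=4nLm^2 .$$
With $X=2^Lnds\log m/\tau$, we have $\rho=X^{C/4}$, $H\ge X^{C/4-1}/16$ and $4^L\log K\lesssim X^3$. For $C$ large enough it follows that
$$\rho\ge\max\{20s,d\},\qquad H\ge2n+2s+2+4\log(2md),\qquad e^{2H}\ge\max\{2\rho,\ 4nK^{4^L}\}.\tag{7}$$

**Step 1: Creating a margin on the sample.** Working upwards from the leaves, add a number in $[0,\tau/2]$ to the bias of each gate. Each sample point forbids an interval of shifts of length $2\mu$, and $2n\mu<\tau/2$. We can therefore ensure that the shifted formula $\tilde F$ satisfies
$$|\tilde u_v(x_i)|\ge\mu\qquad\text{for all gates }v\text{ and all }i .$$
By induction on the layers, $\tilde F=F$ outside $U_F$. The shifts do not depend on the initialization.

**Step 2: Finding copies at initialization.** Assign to the gates disjoint sets $P_v\subset[m]$, each of size at least $m/(2s)$. For a leaf $c$, let $J_c$ consist of its input coordinate.

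Consider a gate $v$ at height $l$, and write $m'=m_{l-1}$. Let $J_v$ consist of the neurons $i\in P_v$ in layer $l$ for which there are indices $j_c\in J_c$, one per child, with the following properties at initialization:

1. $b^l_i-\rho\tilde\omega_{v0}\in[0,1]$.
2. $\operatorname{sign}(\omega_{vc})\big(W^l_{ij_c}/m'-\rho\omega_{vc}\big)\in(1,2]$ for every child $c$.
3. The other entries of row $i$ have absolute value at most $m'$, and these absolute values sum to at most $4m'\log(2m')$.

Fix the lower layers and a tuple $(j_c)$. The three properties concern independent variables. The Cauchy density is $1/(\pi(1+w^2))$, and $\rho\ge20$. Hence property 1 has probability at least $\rho^{-3}$, and each condition in property 2 has probability at least $1/(m'\rho^3)$.

For property 3, use
$$\Pr(|W|>m')\le\frac2{\pi m'},\qquad\mathbb E\big[|W|\mathbf 1_{|W|\le m'}\big]=\frac{\log(1+m'^2)}\pi .$$
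A union bound and Markov's inequality give probability at least $1-\frac2\pi-\frac1{2\pi}>\frac15$.

Different tuples give disjoint events. Indeed, the designated entries are exactly those exceeding $m'$ in absolute value, and the sets $J_c$ of siblings are disjoint. Conditional on the lower layers, $|J_v|$ is therefore binomial with mean at least
$$\frac{m}{10s\rho^3}\prod_c\frac{|J_c|}{m'\rho^3}.\tag{8}$$

Let $s_v$ be the size of the subtree at $v$. Thus $s_c=0$ for leaves and $s_v=1+\sum_c(s_c+1)$ for gates. We claim that $|J_v|\ge m\rho^{-4s_v}$ for all gates, with probability at least $1-1/(2n)$.

If the claim holds below $v$, each factor in the product (8) is at least $\rho^{-4(s_c+1)}$. For leaves this uses $\rho\ge d$. The mean is then at least $2m\rho^{-4s_v}\ge2e^S$. By the Chernoff bound, the claim fails at $v$ with probability at most $\exp(-e^S/4)\le1/(2ns)$. A union bound proves the claim. In particular, the root has at least $me^{-S}$ copies.

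**Step 3: Bounding all backpropagated signals.** With probability at least $1-1/(4n)$, all initial weights in layers $2,\dots,L$ have absolute value at most $K$. Assume this event holds.

The signals $e^l_j=m\,\partial f/\partial z_j^l$ satisfy
$$e^L_j=a_j\gamma_j,\qquad e^l_j=\frac1m\sum_iW^{l+1}_{ij}\,e_i^{l+1}\tanh'(h^{l+1}_i).$$
The updates of $W^l_{ij}$ and $b^l_i$ are, respectively,
$$-\eta\big\langle\ell'_t,\ e_i^l\tanh'(h^l_i)\,z_j^{l-1}\big\rangle\qquad\text{and}\qquad-\eta\big\langle\ell'_t,\ e_i^l\tanh'(h^l_i)\big\rangle.\tag{9}$$

By (5), $|e^L_j|\le4nm\le K$. Suppose the signals in layer $l+1$ are bounded by some $E\ge K$ at all times $t\le n$. Then (9) gives $|W^{l+1}_{ij}|\le K+nE\le2KE$, so $|e^l_j|\le2KE^2\le E^4$. Thus every signal is bounded by $K^{4^L}$.

**Step 4: The copies persist.** We show that
$$\tilde F_v(x)\,h^l_i(x)\ge H\tag{10}$$
for every time $t\le n$, gate $v$ at height $l$, neuron $i\in J_v$ and sample input $x$. We use induction on time and, within each time, on the layer. Recall that $\tanh'h\le4e^{-2|h|}$ and $1-\tanh H\le2e^{-2H}$.

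By (10) at earlier times, (9) and (7), each incoming parameter of neuron $i$ has moved by at most $4nK^{4^L}e^{-2H}\le1$. We use only the weaker bound $n$. The difference between $h_i^l(x)$ and $\rho\tilde u_v(x)$ has the following parts.

| Source | Bound |
|---|---|
| Movement of the bias and incoming weights | $2n$ |
| Initial offset of the bias | $1$ |
| Initial offsets of the designated weights | $2s$ |
| Other initial weights, whatever their inputs | $4\log(2m')$ |
| Errors in the outputs of the designated children | $2\rho e^{-2H}\le1$ |

By (7), their sum is at most $H$. Since $\rho|\tilde u_v(x)|\ge2H$, this proves (10).

At the root, $|\phi_{j,t}-\tilde F|\le2e^{-2H}\le1/n$ on the sample. The total failure probability is below $1/n$, which proves Lemma 5.1. ∎

### A.3 Proof for the Branched Body

Fix the sample and $F=\operatorname{sign}N$. We may take $L_0$ to be the exact number of affine maps in $N$. As in Step 1 above, choose $\xi\in[0,\tau/2]$ with $|N(x_i)+\xi|\ge\tau/(8n)$ for all $i$.

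**Embedding the teacher.** Carry the constant input through one extra unit to absorb the biases. Let layer $L_0$ have two units, with pre-activations $\pm(N+\xi)$. Pad with zeros and divide each of these $L_0$ matrices by $2kA$. In the following hidden layers, multiply the two units by 2. In the output layer, take twice their difference.

The resulting parameter $\theta^\circ$ satisfies
$$\|V_l^\circ\|_F\le3,\qquad N_{\theta^\circ}=2^{L-L_0}(2kA)^{-L_0}(N+\xi).$$
Put $H=2^{L/2}$ and $\delta=1/(L4^L\sqrt k)$. The lower bound on $L$ gives
$$|N_{\theta^\circ}(x_i)|\ge H+1,\qquad 4ne^{n}4^L\sqrt k\,e^{-2H}\le\delta/2.\tag{11}$$

Suppose $\|V_l-V_l^\circ\|_F\le\delta$ for all $l$. Then all operator norms are at most 4, and $\|(x,1)\|\le\sqrt k$. Replacing one matrix at a time gives $|N_\theta-N_{\theta^\circ}|\le1$. Moreover, the backpropagated derivative of $N_\theta$ with respect to any $V_l$ has Frobenius norm at most $4^L\sqrt k$.

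**Persistence.** Call a branch *good* if each initial entry is within $\delta/(2k)$ of the corresponding entry of $\theta^\circ$. Each of its matrices then starts within $\delta/2$ of $V_l^\circ$.

By (3), $|a_j\gamma_j|\le(1+\eta)^{2n}\le e^n$. While the matrices remain within $\delta$, we have $|N_\theta|\ge H$ on the sample. Each step therefore moves a matrix by at most $e^n\cdot4e^{-2H}\cdot4^L\sqrt k$.

By (11) and induction, the matrices stay within $\delta$ for all $n$ steps. On the sample, the feature stays within $2e^{-2H}\le1/n$ of $\operatorname{sign}(N+\xi)$, which equals $F$ outside $U_F$.

**Counting good branches.** A branch has $P\le k^2L$ parameters. The good set has volume $(\delta/k)^P$, and $\|\theta\|^2\le16L$ on it. Its Gaussian probability is thus at least
$$\big(\delta/\sqrt{4\pi k}\big)^Pe^{-4kL}\ge2e^{-S},$$
where we used $\log k\le L$. By the Chernoff bound, at least $me^{-S}$ branches are good, except with probability $\exp(-e^S/4)\le1/n$. This proves Lemma 5.2. ∎

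### A.4 Proof for the Generalization Gap

For SGD, $f_t$ is independent of sample $t+1$, so (2) holds with $\Delta=0$.

For GD, let $\Phi=\{\tanh N_\theta\}$, with $\theta$ unrestricted. ReLU networks with $P$ parameters and $L$ layers have pseudodimension $O(PL\log P)$ (Bartlett et al., 2019). Here this is $O(k^2L^3)$, and composition with $\tanh$ does not increase it.

The entropy bound for VC-subgraph classes and Dudley's integral (van der Vaart and Wellner, 1996) bound the Rademacher complexity of $\Phi$ by $O(kL^{3/2}/\sqrt n)$. The class is symmetric, so (5) gives $f_t\in\lceil M_t\rceil\operatorname{conv}\Phi$.

For an integer $1\le b\le4n$, the loss on $b\operatorname{conv}\Phi$ lies in $[0,1+b]$. Symmetrization, contraction and the bounded differences inequality show that, with probability at least $1-n^{-3}$,
$$\sup_{f\in b\operatorname{conv}\Phi}\big(\mathcal L(f)-\hat{\mathcal L}_t(f)\big)\lesssim b\,\frac{kL^{3/2}+\sqrt{\log n}}{\sqrt n}.$$
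Take a union bound over $b$, and use $\log n\le L$ and $\lceil M_t\rceil\le1+M_t$. The exceptional event contributes at most $(1+4n)\cdot4n^{-2}$ to the expected gap. This proves Lemma 5.3. ∎

### A.5 Proof of Compatibility Results

**Proof of Theorems 4.1 and 4.2.** Apply Theorem 5.1 with Lemmas 5.1–5.3. In all cases (1) holds and $S\ge\log(120n)$.

In both parts (a), $T\le n$, $\eta^2T\le\frac14$ and $2\eta\Delta T\le\frac14$. The condition on $T$ therefore holds, and both $\eta$ and $\Delta$ are $O(1/(\eta T))$.

In both parts (b), $\lambda=\eta^2+2\eta\Delta$, so $T=n$ is allowed. The last three terms of the bound are then $O(B\eta)$. ∎

**Proof of Corollary 4.1.** We first show that $R(g)$ can be made arbitrarily small by a finite combination $g$ of constants and functions $\operatorname{sign}(w\cdot x+b)$ with $\Pr(w\cdot x+b=0)=0$.

By convexity, the loss of a symmetric truncation of $f$ is at most $\max\{\ell(0,y),\ell(f(x),y)\}$. Dominated convergence therefore reduces the claim to approximating bounded functions. Since $\mathcal L$ is Lipschitz in $L^1$, it suffices to approximate continuous functions.

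By Stone–Weierstrass, these are uniform limits of linear combinations of functions $\cos(w\cdot x+b)$. Each cosine is a uniform limit of step functions of $w\cdot x$. Their jumps can be placed away from the countably many atoms of $w\cdot x$. This proves the claim.

Fix such a $g$ and take $\tau=1/n$. After normalization, each of its terms is a formula of size at most $d+2L$, obtained by adding pass-through gates. It is also a ReLU teacher with $L_0=A=1$. Thus $g$ is a $(B,\varepsilon_n)$-mixture with $B$ fixed and $\varepsilon_n\to0$.

In case 1, $S=O_{d,L}(\log n+\log\log m)$. Hence $m\ge e^{2S}$ eventually and $S/\sqrt n\to0$. In case 2, the conditions of Theorem 4.2 hold, and $S\Delta\to0$ makes the stated range of $T$ nonempty.

In both cases $\limsup\bar R_T\le2R(g)$. The algorithm does not depend on $g$, so the limit is zero. ∎

**Proof of Corollary 4.2.** Constants in this proof may depend on $d,Q,r,\beta,K_0$. We use the following approximation theorem (Kohler and Langer, 2021, Theorem 2(a); with bounded parameters, Kong and Kim, 2025, Theorem 1).

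> For all sufficiently small $\epsilon>0$, a function on $\mathbb R^r$ with $\beta$-Hölder norm at most $K_0$ can be approximated within $\epsilon$ on a fixed cube by a fully connected ReLU network. The network has width $O(\epsilon^{-r/(2\beta)})$, depth $O(\log(1/\epsilon))$ and parameters bounded by $\epsilon^{-O(1)}$.

Let $\epsilon=n^{-\beta/(2\beta+r)}$ and $\psi(x)=\mathbb E[y\mid x]$. Approximate each of the $Q$ components on $[-2,2]^r$. Compose the networks, carrying earlier values through the identity $z=\sigma(z)-\sigma(-z)$.

The components are Lipschitz, so all intermediate errors are $O(\epsilon)$ and, for large $n$, all intermediate values stay in $[-2,2]$. We obtain a network $N$ of the same order of size with $\|N-\psi\|_\infty=O(\epsilon)$.

Put $\tau=\epsilon^2/2$. Averaging over $c\in[0,\epsilon]$ gives a value of $c$ with $\Pr(|N+c|<\tau)\le\epsilon$. Thus $g=\operatorname{sign}(N+c)$ is a $(1,\epsilon)$-mixture. Its excess hinge risk is
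$$R(g)=2\,\mathbb E\big[|\psi|\,\mathbf 1\{g\ne\operatorname{sign}\psi\}\big]=O(\epsilon).$$

The conditions of Theorem 4.2 hold with $k\asymp\epsilon^{-r/(2\beta)}$ and $L\asymp\log^2n$. Part (b) gives
$$\bar R_n=O\big(\epsilon+kL^{3/2}/\sqrt n\big)=O(\epsilon\log^3n).$$
The excess misclassification error of $\operatorname{sign}f$ is at most the excess hinge risk of $f$ (Zhang, 2004). ∎

## B Comparisons and Discussions

### B.1 Comparison with the Linear Theory

Xu et al. (2023) assume a well-specified linear model, independent subgaussian whitened features and conditions on the spectrum. They control every iterate in an interval. We need none of those assumptions, but we use bounded inputs and a Lipschitz loss, and we control only an average over time. Our argument does not exclude occasional spikes in the loss.

Bounded regression is included. If $|y|\le\frac12$, train with the Huber loss of threshold 1 and clip predictions to $[-\frac12,\frac12]$. Clipping does not increase the loss, and afterwards the loss equals half the squared error. The clipped predictor therefore has excess squared risk at most $2R(f)$.

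### B.2 Other Hidden-Layer Optimizers

Step 4 of Appendix A.2 uses only that the incoming parameters of a copy move by at most $n$ in total. Theorem 4.1 thus remains true if the hidden layers follow any rule that uses only the samples seen so far and changes each parameter by at most 1 per step. Sign descent and Adam with clipped updates are examples. The head must still follow the gradient step in (3).

### B.3 Limitations

The required width is exponential in the teacher's size. Learning formulas and threshold circuits is cryptographically hard (Kearns and Valiant, 1994), so polynomial width cannot be expected at this level of generality. For fixed $d$, $L$ and $s$, and inverse polynomial $\tau$, the width in Theorem 4.1 is polynomial in $n$.

The proofs use the channel gains, a saturating final activation, and either heavy-tailed weights or separate branches. Full-batch generalization is proved only for the branched body. The optimal rates use weight decay on the head. Without it, we obtain universal compatibility and polynomial sample complexity, with a larger power of the teacher's size.
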